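# A cubic barrier for unweighted penalties and the limits of adaptive group bridge estimation under fourth moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wang proved an oracle property for the adaptive group bridge in a partially linear model with $p=o(\sqrt n)$ groups. We find the worst-case sample size that this property requires when at most $k$ groups are nonzero. As in their work, the group sizes are bounded, the covariance is well conditioned, the nonzero groups have norms of constant order, and each covariate and the error have a bounded fourth moment. With least squares weights and a fixed index $0<\gamma<1$, the condition $p^2/n\to0$ is necessary and sufficient, even for $k=1$. If $k\to\infty$ and $p\ge k^{11}$, then global minimizers of least squares with any symmetric monotone penalty, however tuned, need order $k^3\log p/\log k$ observations. This includes best subset selection, and a group bridge with index near zero attains the bound. With suitable weights, $k^2/n\to0$ and $n\ge Ck^2\log(ep/k)$ suffice, and no estimator can improve on this except in the constant.

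**MSC:** 62J07; 62C20; 62F12

**Keywords:** adaptive group bridge; best subset selection; lower bound; partially linear model

## 1 Introduction

We work with the partially linear model

$$Y=\mathbf x^\top\beta_0+f(U)+\varepsilon. \tag{1}$$

The coordinates of $\mathbf x$ form $p=p_n$ groups, and at most $k=k_n\le p$ of the corresponding subvectors $\beta_{0j}$ are nonzero. The function $f$ is unknown and $U$ takes values in $[0,1]$. The error $\varepsilon$ is centered and independent of $(\mathbf x,U)$.

Wang and Wang [1] combined the bridge penalty [2] with adaptive weights [3] in this model. They proved the oracle property [4] for the global minimizer when $p^2/n\to0$, continuing work in [5, 6]. Their tail assumption is weak: each covariate, taken alone, has a bounded fourth moment. In computations they take the weights from least squares and choose the bridge index from the data. We ask how far the dimension can grow under this tail assumption, and how much the weights and the index can contribute.

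Much of the theory for heavy-tailed designs assumes control of every sparse linear combination of the covariates. Under a weak small-ball condition of this kind, Lecué and Mendelson [7] showed that $\ell_0$ minimization needs only order $k\log(ep/k)$ noiseless observations. They also used columns with a few huge entries to show that $\ell_1$ minimization can need polynomially many in $p$. We borrow that device. Bounds on restricted eigenvalues appear in [8, 9], and recent counterexamples to bounds by Gaussian width appear in [10, 11]. The lower bounds of [12] for separable penalties concern prediction with ill-conditioned fixed designs and local minima, and the $\ell_0$ estimator is the successful benchmark there.

Under coordinatewise fourth moments alone, two sufficient sample sizes follow from earlier work. Oliveira's inequality [8] and a union bound control the smallest sparse eigenvalue of the Gram matrix when $n\gtrsim k^3\log(ep/k)$. Fan, Wang and Zhu [13] clip the covariates and need only $n\gtrsim k^2\log p$, with an error bound that assumes $\|\beta_0\|_1$ is bounded. We know of no earlier result showing that the gap between these two orders is real.

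Our contributions are as follows. (1) With least squares weights and $\gamma<1$, the condition $p^2/n\to0$ of [1] cannot be weakened. (2) For $k\to\infty$ and $p\ge k^{11}$, the best unweighted penalty needs a sample size of exact order $k^3\log p/\log k$. The lower bound covers every choice of the bridge index, as well as SCAD and best subset selection. (3) Suitable weights reduce this to $k^2\log(ep/k)$, provided $k^2/n\to0$, and this is optimal among all estimators. In the range of (2), weighting therefore gains a factor $k/\log k$ that no change in the shape of the penalty can supply.

Section 2 defines the estimators and Section 3 states the results. Section 4 describes the designs behind the lower bounds, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Weighted and unweighted penalties in the partially linear model

Let $(\mathbf x_i,U_i,Y_i)$, $i\le n$, be independent observations from (1), with response vector $\mathbf Y$ and design matrix $\mathbb X$. We approximate $f$ in a $q$-dimensional space of splines of fixed order $m$ with equally spaced knots. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of these splines at $U_1,\dots,U_n$. Profiling out the spline gives

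$$R(\beta)=\|(I-H)(\mathbf Y-\mathbb X\beta)\|^2,\qquad Q(\beta)=R(\beta)+\sum_{j=1}^p\lambda_j\|\beta_j\|^\gamma. \tag{2}$$

An adaptive group bridge estimator is a global minimizer of $Q$. We use the conventions $1/0=\infty$, $\infty\cdot0=0$ and $0^0=0$.

*Least squares weights.* These are $\lambda_j=\lambda/\|\tilde\beta_j\|$, where $\tilde\beta$ minimizes $R$. They are the weights used in [1].

*Unweighted penalties.* Here the estimator is a global minimizer of $R(\beta)+\mathrm{pen}(\beta)$, where the penalty has one of two forms.

(P1) $\mathrm{pen}(\beta)=F(\|\beta_1\|,\dots,\|\beta_p\|)$. The function $F$ takes values in $[0,\infty]$, is symmetric and nondecreasing in each argument, and satisfies $F(0)=0$.

(P2) $\mathrm{pen}(\beta)=\sum_j\phi(n^{-1/2}\|\mathbb X_j\beta_j\|)$, where $\mathbb X_j$ holds the columns of group $j$. The function $\phi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $\phi(0)=0$.

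Both $F$ and $\phi$ may depend on the data in any way. Form (P1) includes (2) with equal $\lambda_j$ and any $\gamma$, group SCAD, and best subset selection in penalized or constrained form. Form (P2) covers concave penalties applied after standardizing the covariates.

*Screened weights.* Let $d,K,b_0$ be the constants of Section 3, and let $L$ be a large constant. Put $T=\sqrt{Lk}$. Call a set $S$ of at most $k$ groups *admissible* if

$$\sum_{i=1}^n\sum_{a}(|x_{ia}|-T)_+^2\le 2dKn/L, \tag{3}$$

where $a$ runs over the coordinates of the groups in $S$. Let $\check\beta$ minimize $R$ among the vectors supported on an admissible set. Put $\lambda_j=\lambda/\|\check\beta_j\|$ if $\|\check\beta_j\|>b_0/2$, and $\lambda_j=\infty$ otherwise.

## 3 Asymptotic properties

Write $\mathbf g(u)=E(\mathbf x\mid U=u)$, $\tilde{\mathbf x}=\mathbf x-\mathbf g(U)$, $\Omega=E\tilde{\mathbf x}\tilde{\mathbf x}^\top$ and $\sigma^2=E\varepsilon^2$. Let $\mathcal A$ be the set of nonzero groups. The nonparametric part satisfies the following conditions.

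(C1) The density of $U$ lies between $1/M$ and $M$, where $M\ge1$.

(C2) The function $f$ and every component of $\mathbf g$ lie in a Hölder ball of order $r\in(1,m]$ and radius $M$. In particular they are bounded by $M$.

(C3) $nq^{-2r}\to0$ and $q=O(\sqrt n)$.

The linear part satisfies the following conditions.

(B1) The eigenvalues of $\Omega$ and the variance $\sigma^2$ lie in $[\tau_1,\tau_2]$.

(B2) $1\le|\mathcal A|\le k$, and $b_0\le\|\beta_{0j}\|\le b_1$ for $j\in\mathcal A$.

(B3) Each group has at most $d$ coordinates. Each coordinate of $\mathbf x$, and the error, has fourth moment at most $K$.

Let $\mathcal P_n$ be the resulting class of models. All constants are fixed, with $0<\tau_1\le1$, $\tau_2\ge2$, $0<b_0\le1\le b_1$ and $K\ge4$.

These are the population conditions of [1], with the uniform bound in (C2) and the upper bound on $q$ added. We do not impose condition (A3) of [1], the convergence of the full sample Gram matrix, because it already restricts the dimension.

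We say that $\hat\beta$ has the *oracle property* if three things hold along every sequence of models in $\mathcal P_n$. First, $\|\hat\beta-\beta_0\|\to0$ in probability. Second, the set of nonzero groups of $\hat\beta$ equals $\mathcal A$ with probability tending to one. Third, for all unit vectors $\omega_n$,

$$\frac{\sqrt n\,\omega_n^\top(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})}{\sigma(\omega_n^\top\Omega_{\mathcal A}^{-1}\omega_n)^{1/2}}\xrightarrow{D}N(0,1), \tag{4}$$

where $\Omega_{\mathcal A}$ is the principal submatrix of $\Omega$ for the groups in $\mathcal A$.

**Theorem 3.1** (Least squares weights)

(i) *If $p^2/n\to0$, $0<\gamma\le1$ and $\lambda=n^{1/4}$, then the estimator with least squares weights has the oracle property.*

(ii) *Let $0<\gamma_0<1$, $5\le p\le n-q$ and $s=\lfloor(p-1)/2\rfloor$. There is a model in $\mathcal P_n$ with one nonzero coefficient in which the following holds with probability at least $(1-s^{-2})^{2n}-1/n$. For all $\lambda>0$ and $0<\gamma\le\gamma_0$, every minimizer of (2) with least squares weights satisfies $\|\hat\beta-\beta_0\|\ge1/2$.*

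The probability bound in (ii) stays away from zero along a subsequence unless $p^2/n\to0$, and it tends to one if $p^2/n\to\infty$. No rule for choosing $\lambda$ and $\gamma\le\gamma_0$ can therefore extend the range of [1].

**Theorem 3.2** (Cubic barrier) *Suppose that $k\to\infty$, and put $n_*=k^3\log p/\log k$.*

(i) *Let $p\ge k^{11}$ and $\frac12k^2\log p\le n\le10^{-5}n_*$. There are models in $\mathcal P_n$, with $\Omega=I$ and Gaussian errors, in which the following holds with probability tending to one. For all penalties of the forms* (P1) *and* (P2), *every global minimizer $\hat\beta$ either has $\|\hat\beta-\beta_0\|^2\ge k/8$ or has more than $k/500$ nonzero groups outside $\mathcal A$.*

(ii) *There is a constant $C$, depending only on the constants of the class, with the following property. If $n\ge Cn_*$, then the minimizer of (2) with equal weights $\lambda_j=\tau_1b_0^2n/32$ and $0\le\gamma\le1/n$ has the oracle property.*

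The lower limit on $n$ in (i) loses nothing. Below it, the next theorem shows that every estimator fails.

**Theorem 3.3** (Optimal sample size)

(i) *Every estimator $\hat\beta$ satisfies*

$$\sup_{\mathcal P_n}\Pr\{\|\hat\beta-\beta_0\|^2\ge k/2\}\ge\max\Bigl\{1-\frac kp\,e^{n/k^2},\ \frac12(1-k^{-2})^n\Bigr\}.$$

*Hence consistency over $\mathcal P_n$ requires $k^2/n\to0$ and, for large $n$, $n\ge\frac12k^2\log(ep/k)$.*

(ii) *There are constants $L$ and $C$, depending only on the constants of the class, with the following property. If $k^2/n\to0$ and $n\ge Ck^2\log(ep/k)$, then the estimator with screened weights, $\lambda=n^{1/4}$ and $0<\gamma\le1$ has the oracle property.*

For example, let $p=n^6$. The best unweighted penalty then handles order $n^{1/3}$ nonzero groups and no more. The adaptive group bridge with screened weights handles order $(n/\log n)^{1/2}$, which is the limit for all estimators.

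## 4 Examples

In all three examples the groups are single coordinates, $f=0$, $\varepsilon\sim N(0,1)$, and $U$ is uniform and independent of $\mathbf x$. Random ingredients are independent unless stated otherwise.

A *hidden block* of size $s$ is the vector

$$\mathbf z+\sqrt s\,\eta\mathbf 1,\qquad \mathbf z\sim N(0,I_s-s^{-1}\mathbf 1\mathbf 1^\top), \tag{5}$$

where $\eta$ equals $1$ or $-1$ with probability $1/(2s^2)$ each, and equals $0$ otherwise. Its covariance is $I_s$, and each coordinate has fourth moment $4-3/s^2$. The sum of its coordinates is $s^{3/2}\eta$, which vanishes in all but about $n/s^2$ observations. It is well known that such seldom observed directions harm least squares; see [14].

**Example 1.** Let $x_1\sim N(0,1)$ and $\beta_0=e_1$. Divide the other coordinates into two hidden blocks, each of size at least $\lfloor(p-1)/2\rfloor$. Let $v_1,v_2\in\mathbb R^p$ be the indicators of these blocks, scaled to unit length. Add $\delta(\zeta_1v_1+\zeta_2v_2)$ to $\mathbf x$, where $\zeta_1,\zeta_2\sim N(0,1)$. For all small $\delta>0$ the model is in $\mathcal P_n$.

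**Example 2.** The first $k$ coordinates form a hidden block with variable $\eta$, and $\beta_0$ is the indicator of this block. Divide the other coordinates into sets $\mathcal N_1$ and $\mathcal N_2$, each of size at least $p/3$. Put

$$x_j=(1-k^{-6})^{1/2}z_j+k^3|\eta|\zeta_j\quad(j\in\mathcal N_1),\qquad x_j=z_j\quad(j\in\mathcal N_2).$$

Here $z_j\sim N(0,1)$. The variable $\zeta_j$ equals $1$ or $-1$ with probability $k^{-10}/2$ each, and equals $0$ otherwise. Then $\Omega=I$ and all fourth moments are at most $4$.

This example explains the cubic order. The signal lives on about $n/k^2$ rows, and one well-chosen column from $\mathcal N_1$ imitates it on order $\log p/\log k$ of them. When $n\ll n_*$, far fewer than $k$ false columns reproduce the whole signal.

**Example 3.** Form $J=\lfloor p/k\rfloor$ hidden blocks of size $k$, with $\eta_b=\iota\xi_b$ in block $b$. The variable $\iota\sim\mathrm{Bernoulli}(k^{-2})$ is common to all blocks, and the $\xi_b$ are independent random signs. Any remaining coordinates are standard normal. The vector $\beta_0$ is plus or minus the indicator of one block. Again $\Omega=I$.

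## 5 Discussion

Under coordinatewise fourth moments, the weights determine how far the adaptive group bridge reaches. Least squares weights can fail with one nonzero coefficient and $p$ far below $n$, where equal weights succeed by Theorem 3.2(ii). Screened weights reach the optimal sample size because (3) detects the columns that imitate the signal through a few large entries. Standardizing the columns does not achieve this for concave penalties, as case (P2) shows.

The results are worst-case statements about global minimizers, and the constants are not optimized. The pilot $\check\beta$ performs the selection itself. It uses $k$ and the constants of the class, and it requires a combinatorial search. We have not determined the exact unweighted threshold when $p<k^{11}$, or the threshold for equal weights at a fixed index $\gamma>0$.

## Appendix

The letters $c$ and $C$ denote positive constants that depend only on the constants of the class. They do not depend on $L$. "With high probability" means with probability tending to one.

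Write $\mathbf f=(f(U_i))_{i\le n}$ and $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. Each function in (C2) is within $Cq^{-r}$ of a spline in the uniform norm [15]. Thus $\|(I-H)\mathbf f\|=o(1)$.

Besides Bernstein's inequality, we use two standard facts. If $S$ is a sum of independent variables in $[0,b]$ and $ES\le\nu$, then $Ee^{S/b}\le e^{2\nu/b}$. Therefore

$$\Pr(S>2\nu+t)\le e^{-t/b}. \tag{6}$$

If $F$ is a convex 1-Lipschitz function of independent variables in $[-T,T]$, then [16, Theorem 6.10] gives

$$\Pr(F>EF+t)\le e^{-t^2/(8T^2)}. \tag{7}$$

Let $\Pi$ be the projection onto the values at $U_1,\dots,U_n$ of functions that are polynomials of degree less than $m$ on each knot interval. It has one diagonal block for each interval, and $H\preceq\Pi$.

**Lemma A.1** *There are a constant $C_0$ and an event $\mathcal E$, depending only on the $U_i$, with $\Pr(\mathcal E)\to1$. On $\mathcal E$, each knot interval contains at most $C_0n/q$ observations, and $|\Pi_{il}|\le C_0q/n$ for all $i,l$.*

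*Proof.* On each interval, let $\varphi$ be the vector of the first $m$ Legendre polynomials, orthonormal for Lebesgue measure and extended by zero. A product of two components of $\varphi(U)$ is bounded by $Cq$ and has variance at most $Cq$. By (C1), Bernstein's inequality and a union bound, all the matrices $\hat G=n^{-1}\sum_i\varphi(U_i)\varphi(U_i)^\top$ have eigenvalues in $[c,C]$, except with probability $Cqe^{-cn/q}\to0$. The first diagonal entry of $\hat G$ bounds the number of observations. Within an interval, $\Pi_{il}=n^{-1}\varphi(U_i)^\top\hat G^{-1}\varphi(U_l)$, which gives the second bound. □

Let $\hat\beta^o$ minimize $R$ among the vectors supported on $\mathcal A$.

**Lemma A.2** (a) *Let $S\supseteq\mathcal A$ be a nonrandom set of $s$ groups with $s^2/n\to0$, and put $\Gamma_S=n^{-1}\mathbb X_S^\top(I-H)\mathbb X_S$. Then $\|\Gamma_S-\Omega_S\|=o_P(1)$, and least squares on $S$ has error $O_P(\sqrt{s/n})$. If $k^2/n\to0$, then $\hat\beta^o$ satisfies (4).*

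(b) *Let $k^2/n\to0$ and let $\hat\beta$ minimize $Q$. Suppose that, with high probability, $\hat\beta$ vanishes outside $\mathcal A$ and*

$$\sum_{j\in\mathcal A}\lambda_j(\|\hat\beta^o_j\|^\gamma-\|\hat\beta_j\|^\gamma)\le Cn^{1/4}\sqrt k\,\|\hat\beta-\hat\beta^o\|. \tag{8}$$

*Then $\hat\beta$ has the oracle property. Moreover, (8) holds with high probability whenever $0<\gamma\le1$ and $\max_{j\in\mathcal A}\lambda_j\le Cn^{1/4}$ with high probability.*

*Proof.* (a) Let $\tilde{\mathbb X}$ have rows $\tilde{\mathbf x}_i^\top$. Given the $U_i$, these rows are independent and centered. On $\mathcal E$ we have $H_{ii}\le C_0q/n$, so $E(1_{\mathcal E}\|H\tilde{\mathbb X}_S\|_F^2)\le Csq$. Together with spline approximation of $\mathbf g$, this gives

$$\|(I-H)\mathbb X_S-\tilde{\mathbb X}_S\|_F^2=O_P(sq+snq^{-2r})=o_P(n).$$

Also $E\|n^{-1}\tilde{\mathbb X}_S^\top\tilde{\mathbb X}_S-\Omega_S\|_F^2\le Cs^2/n$. This proves the first claim. The projection of $\mathbf f+\boldsymbol\varepsilon$ onto the columns of $(I-H)\mathbb X_S$ has norm $O_P(\sqrt s)$, which proves the second.

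For the third claim, write $\sqrt n\,\omega_n^\top(\hat\beta^o_{\mathcal A}-\beta_{0\mathcal A})=a^\top(\mathbf f+\boldsymbol\varepsilon)$, where $a=n^{-1/2}(I-H)\mathbb X_{\mathcal A}\Gamma_{\mathcal A}^{-1}\omega_n$. Then $a^\top\mathbf f=o_P(1)$. The vector $a'=n^{-1/2}\tilde{\mathbb X}_{\mathcal A}\Omega_{\mathcal A}^{-1}\omega_n$ satisfies $\|a-a'\|=o_P(1)$. Both vectors are functions of the design, so $(a-a')^\top\boldsymbol\varepsilon=o_P(1)$. Finally, $a'^\top\boldsymbol\varepsilon$ is a sum of independent centered terms with total variance $\sigma^2\omega_n^\top\Omega_{\mathcal A}^{-1}\omega_n$. Their fourth moments sum to $O(k^2/n)$, so Lyapunov's theorem applies.

(b) Put $u=\hat\beta-\hat\beta^o$. When $u$ is supported on $\mathcal A$, we have $R(\hat\beta)-R(\hat\beta^o)=nu_{\mathcal A}^\top\Gamma_{\mathcal A}u_{\mathcal A}$. Then $Q(\hat\beta)\le Q(\hat\beta^o)$ and (8) give $\|u\|\le Cn^{-3/4}\sqrt k=o(n^{-1/2})$. The oracle property follows from (a).

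For the last assertion, use $t^\gamma-t'^\gamma\le t^{\gamma-1}|t-t'|$ for $t>0$ and $t'\ge0$, with $t=\|\hat\beta_j^o\|\ge b_0/2$. □

*Proof of Theorem 3.1.* (i) Apply Lemma A.2(a) to the set of all groups, and call the Gram matrix $\Gamma$. With high probability its eigenvalues lie in $[\tau_1/2,2\tau_2]$, the weights on $\mathcal A$ are at most $Cn^{1/4}$, and (8) holds. From $Q(\hat\beta)\le Q(\beta_0)$ we get

$$n(\hat\beta-\tilde\beta)^\top\Gamma(\hat\beta-\tilde\beta)=O_P(p+n^{1/4}k)=o_P(n).$$

Thus $u=\hat\beta-\hat\beta^o$ has norm at most one with high probability, and then $\|u_j\|^\gamma\ge\|u_j\|$.

For $j\notin\mathcal A$, put $\xi_j=\mathbb X_j^\top(I-H)(\mathbf Y-\mathbb X\hat\beta^o)$. Each coordinate of $n^{-1/2}\xi_j$ and of $n^{1/2}\tilde\beta_j$ has the form $a^\top(I-H)(\mathbf f+\boldsymbol\varepsilon)$. Here $a$ depends only on the design, and $\|a\|\le C$ when the eigenvalue bounds hold. These coordinates therefore have bounded conditional fourth moments, and

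$$\max_{j\notin\mathcal A}\|\xi_j\|=O_P(p^{1/4}n^{1/2}),\qquad \max_{j\notin\mathcal A}\|\tilde\beta_j\|=O_P(p^{1/4}n^{-1/2}).$$

Since $n^{1/4}/p^{1/2}\to\infty$, the ratio $\min_{j\notin\mathcal A}\lambda_j/(p^{1/4}n^{1/2})$ tends to infinity in probability. Now

$$0\ge Q(\hat\beta)-Q(\hat\beta^o)\ge\frac{n\tau_1}2\|u\|^2+\sum_{j\notin\mathcal A}(\lambda_j-2\|\xi_j\|)\|u_j\|-Cn^{1/4}\sqrt k\|u\|,$$

so $\|u\|=o_P(n^{-1/2})$. Comparing $\hat\beta$ with its restriction to $\mathcal A$ gives

$$0\ge\sum_{j\notin\mathcal A}(\lambda_j-2\|\xi_j\|-4\tau_2n\|u\|)\|u_j\|.$$

With high probability every bracket is positive, so $\hat\beta$ vanishes outside $\mathcal A$. Lemma A.2(b) completes the proof.

(ii) Use Example 1. With probability at least $(1-s^{-2})^{2n}$, the variables $\eta$ of both blocks vanish in all observations. Condition on this event. Then $\mathbb X=\mathbb X'D_\delta$, where $\mathbb X'$ is a standard Gaussian matrix that does not depend on $\delta$, and

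$$D_\delta=I-(1-\delta)(v_1v_1^\top+v_2v_2^\top).$$

The matrix $G=(I-H)\mathbb X'$ has full column rank almost surely. Put $u=(G^\top G)^{-1}G^\top\boldsymbol\varepsilon$. Up to an additive constant,

$$R(\beta)=\|G(D_\delta\beta-e_1-u)\|^2,\qquad\text{so}\qquad \tilde\beta=e_1+D_\delta^{-1}u.$$

Given $G$, the vector $u$ is a nondegenerate Gaussian vector. Hence $1+u_1$, $v_1^\top u$ and $v_2^\top u$ are nonzero almost surely. Fix such a sample and let $\delta\to0$. Then $\tilde\beta_1=1+u_1$ stays fixed, while $1/|\tilde\beta_j|=O(\delta)$ for all $j\ge2$.

Let $\theta(t)$ minimize $\|G(\theta-e_1-u)\|$ subject to $\theta_1=t$. It has the form $e_1+u+(t-1-u_1)y$, where $y$ depends only on $G$. The points $(v_1^\top\theta(t),v_2^\top\theta(t))$ thus lie on a line through $(v_1^\top u,v_2^\top u)$ whose direction depends only on $G$. Almost surely this line is at a distance $\Delta>0$ from the origin.

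Suppose that a minimizer satisfies $\|\hat\beta-e_1\|<1/2$, and put $t=\hat\beta_1\in(1/2,3/2)$. From $\lambda_1t^\gamma\le Q(0)$ we obtain $\lambda\le2|1+u_1|\|\mathbf Y\|^2$. This bound does not involve $\delta$ or $\gamma$.

Consider $b=D_\delta^{-1}\theta(t)$. It has $b_1=t$ and $\|b\|=O(1/\delta)$. Its penalty therefore exceeds that of $\hat\beta$ by at most $O(\delta^{1-\gamma_0})$, uniformly over $t$, $\lambda$ and $\gamma$ as above. On the other hand, for $2\delta<\Delta$,

$$R(\hat\beta)-R(b)=\|G(D_\delta\hat\beta-\theta(t))\|^2\ge\lambda_{\min}(G^\top G)(\Delta-2\delta)^2.$$

This contradicts minimality whenever $\delta$ is below a random threshold $\delta_0$, which is positive almost surely. Choose a nonrandom $\delta$ so small that the model is in $\mathcal P_n$ and $\Pr(\delta_0\le\delta)\le1/n$. □

The remaining upper bounds need two more lemmas. We treat the error as an additional covariate. Put

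$$\mathbb W=(\boldsymbol\varepsilon,\mathbb X),\qquad \Omega_+=\operatorname{diag}(\sigma^2,\Omega).$$

Fix $L\ge M^2$ and let $T=\sqrt{Lk}$. Following [13], clip the entries of $\mathbb W$ to $[-T,T]$. Call the result $\mathbb W^\circ$, and put $\mathbb V=\mathbb W-\mathbb W^\circ$. Every entry $V$ of $\mathbb V$ satisfies $E|V|\le K/T^3$ and $EV^2\le K/T^2$.

A vector $w$ is *sparse* if it has at most $8dk$ nonzero coordinates. In that case $\|w\|_1\le C\sqrt k\|w\|$.

**Lemma A.3** *There is a constant $C_L$ with the following property. If $k^2/n\to0$ and $n\ge C_Lk^2\log(ep/k)$, then with high probability every sparse $w$ satisfies*

$$n^{-1/2}\|(I-\Pi)\mathbb W^\circ w\|\ge(w^\top\Omega_+w)^{1/2}-CL^{-1/2}\|w\|. \tag{9}$$

*Proof.* Let $\|w\|=1$. Index the columns by $a$, and put $g_a=0$ for the error column. Let $\bar{\mathbb W}$ be $\mathbb W^\circ$ minus its conditional mean given the $U_i$. Put $m_a(U_i)=E(V_{ia}\mid U_i)$. Then

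$$W^\circ_{ia}=\bar W_{ia}+g_a(U_i)-m_a(U_i),\qquad |m_a|\le2T,\qquad Em_a^2\le K/T^2.$$

Let $\bar\Omega$ be the covariance of a row of $\bar{\mathbb W}$. The variables $W_{ia}-g_a(U_i)$ and $\bar W_{ia}$ differ by $V_{ia}-m_a(U_i)$. Minkowski's inequality therefore gives

$$(w^\top\bar\Omega w)^{1/2}\ge(w^\top\Omega_+w)^{1/2}-\|w\|_1\sqrt K/T. \tag{10}$$

The last term is at most $CL^{-1/2}$. Next define

$$Z_{ab}=T^2\bigl|(n^{-1}\bar{\mathbb W}^\top\bar{\mathbb W}-\bar\Omega)_{ab}\bigr|,\qquad Z_a=\frac{T^2}n\|(I-\Pi)\mathbb W_a^\circ-\bar{\mathbb W}_a\|^2.$$

We claim that, for large $n$, each of these variables $Z$ satisfies

$$\Pr(\mathcal E\cap\{Z>C(1+x)\})\le3e^{-cxn/T^4},\qquad x\ge1. \tag{11}$$

For $Z_{ab}$ this is Bernstein's inequality, since the products are bounded by $4T^2$ and have variance at most $16K$.

For $Z_a$, write the vector inside the norm as $(I-\Pi)g_a-(I-\Pi)m_a-\Pi\bar{\mathbb W}_a$, with the functions evaluated at the $U_i$. The first term has squared norm at most $Cnq^{-2r}\le n/T^2$. By (6), the second has squared norm at most $(2K+x)n/T^2$, except with probability $e^{-xn/(4T^4)}$.

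For the third term, the conditional variances $\operatorname{Var}(W^\circ_{ia}\mid U_i)$ are at most $T^2$ and have mean at most $\sqrt K$. By (6), their sum is at most $n(2\sqrt K+x)$, except with probability $e^{-xn/T^2}$. When this bound and $\mathcal E$ hold, the conditional mean of $\|\Pi\bar{\mathbb W}_a\|^2$ is at most $C_0q(2\sqrt K+x)$. Apply (7) conditionally, with $t^2=xn/T^2$. Since $qT^2/n\to0$, (11) follows.

Integrating (11) shows that the expectations on $\mathcal E$ of

$$A_1=T^{-4}\sum_{a,b}(Z_{ab}-2C)_+^2,\qquad A_2=T^{-2}\sum_a(Z_a-2C)_+$$

are at most $C(p/k)^2e^{-cn/(L^2k^2)}$. This tends to zero if $C_L$ is large enough. By the Cauchy–Schwarz inequality, uniformly over sparse unit vectors,

$$\bigl|n^{-1}\|\bar{\mathbb W}w\|^2-w^\top\bar\Omega w\bigr|\le C\|w\|_1^2/T^2+A_1^{1/2}\le C/L+o_P(1)$$

and

$$n^{-1/2}\|(I-\Pi)\mathbb W^\circ w-\bar{\mathbb W}w\|\le C\|w\|_1/T+A_2^{1/2}\le CL^{-1/2}+o_P(1).$$

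Together with (10), these bounds prove (9). □

**Lemma A.4** *If $k\to\infty$ and $n\ge4L^2n_*$, then with high probability (9) holds for all sparse $w$ with $\mathbb W$ in place of $\mathbb W^\circ$.*

*Proof.* The conditions of Lemma A.3 hold for large $n$. For each column put

$$S_a=\sum_i|V_{ia}|1\{|V_{ia}|\le k\},\qquad N_a=\#\{i:|V_{ia}|>k\}.$$

By (6), $\Pr(S_a>3Kn/T^3)\le\exp\{-Kn/(kT^3)\}=o(1/p)$. The count $N_a$ is binomial with mean at most $Kn/k^4$. Put $\nu=n/(L^2k^3)\ge4\log p/\log k$. The binomial Chernoff bound gives, for large $k$,

$$\Pr(N_a\ge\nu)\le(eKL^2/k)^\nu\le k^{-\nu/2}\le p^{-2}.$$

So with high probability $S_a\le3Kn/T^3$ and $N_a\le\nu$ for all $a$. Work on this event, intersected with $\mathcal E$ and the event of Lemma A.3.

Let $w$ be a sparse unit vector. Put $z=\mathbb Vw$ and $\theta=\sqrt L\,k$. Let $I_1$ be the set of rows in which $|V_{ia}|>k$ for some $a$ in the support of $w$. Then

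$$|I_1|\le8dk\nu\le\frac{Cn}{L\theta^2},\qquad \sum_{i\notin I_1}|z_i|\le\frac{3Kn\|w\|_1}{T^3}\le\frac{Cn}{L\theta}.$$

Put $I_2=I_1\cup\{i:|z_i|>\theta\}$, and let $e$ be the restriction of $z$ to $I_2$. It follows that

$$|I_2|\le\frac{Cn}{L\theta^2},\qquad\|z-e\|^2\le\frac{Cn}L. \tag{12}$$

Put $y=(I-\Pi)\mathbb W^\circ w$. By Lemma A.1, $\|y\|_\infty\le(1+C_0^2)T\|w\|_1\le C\theta$. It remains to show that $e$, however large, cannot cancel much of $y$.

Call a knot interval *crowded* if it contains more than $n/(2C_0q)$ rows of $I_2$. The crowded intervals contain at most $2C_0^2|I_2|$ rows in total. Let $y'$ and $e'$ be the restrictions of $y$ and $e$ to the other intervals. In each of these, the submatrix of $\Pi$ indexed by $I_2$ has trace at most $1/2$. Hence $\|(I-\Pi)e'\|^2\ge\|e'\|^2/2$. Since $\Pi$ is block diagonal and $\Pi y'=0$,

$$\begin{aligned}\|y+(I-\Pi)e\|^2&\ge\|y'\|^2-2\|y_{I_2}\|\|e'\|+\tfrac12\|e'\|^2\\&\ge\|y'\|^2-2\|y_{I_2}\|^2\\&\ge\|y\|^2-C|I_2|\theta^2.\end{aligned}$$

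By (12), $\|(I-\Pi)\mathbb Ww\|\ge\|y\|-C\sqrt{n/L}$. Now apply Lemma A.3 to $y$. □

We record how these bounds are used. For a vector $\beta$, put $h=\beta-\beta_0$ and $w=(1,-h^\top)^\top$. Then $R(\beta)^{1/2}\ge\|(I-\Pi)\mathbb Ww\|-o(1)$, while $R(\beta_0)/n\le\sigma^2+o_P(1)$. So if $L$ exceeds a fixed constant, then with high probability

$$R(\beta)-R(\beta_0)\ge n\bigl(\tfrac12\tau_1\|h\|^2-CL^{-1/2}\bigr) \tag{13}$$

for all $\beta$ whose vector $w$ satisfies (9) with $\mathbb W$ in place of $\mathbb W^\circ$.

*Proof of Theorem 3.2.* (i) Use Example 2, and put $R_0=\|(I-H)\boldsymbol\varepsilon\|^2=n(1+o_P(1))$. We construct a vector $b^*$, supported outside $\mathcal A$, that beats every vector violating the conclusion.

*Step 1: imitating the signal.* Let $\mathcal R=\{i:\eta_i\ne0\}$ and $N=|\mathcal R|$. With high probability $N\le2n/k^2$. Put

$$\ell=\Bigl\lfloor\frac{\log p}{11\log k}\Bigr\rfloor\ge\frac{\log p}{22\log k}.$$

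Divide $\mathcal R$ into $s_1=\lceil N/\ell\rceil$ nonempty pieces of size at most $\ell$. The bound $n\le10^{-5}n_*$ gives $s_1\le k/1000$ for large $k$.

Say that $j\in\mathcal N_1$ *matches* a piece $D$ if $\zeta_{ij}=\eta_i$ for $i\in D$ and $\zeta_{ij}=0$ for $i\in\mathcal R\setminus D$. Given the $\eta_i$, the columns match $D$ independently, each with probability at least

$$(2k^{10})^{-\ell}(1-k^{-10})^N\ge p^{-10/11-o(1)}.$$

The probability that some piece has no match is thus at most $k\exp(-p^{1/12})\to0$. Choose the first match for each piece. These columns are distinct.

Let $b'$ equal $k^{-3/2}$ on the chosen columns and zero elsewhere. Since $\mathbb X\beta_0=k^{3/2}(\eta_i)_{i\le n}$, the large entries of these columns reproduce $\mathbb X\beta_0$ exactly. Given all the $\eta_i$ and $\zeta_{ij}$, the vector $\mathbb X(b'-\beta_0)$ has independent centered Gaussian entries of variance at most $k^{-2}$. It is independent of $\boldsymbol\varepsilon$ and $H$. Hence the residual $e=(I-H)(\mathbf Y-\mathbb Xb')$ satisfies

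$$\|e\|^2=R_0+O_P(\sqrt n/k+n/k^2)=R_0+o_P(k\log p). \tag{14}$$

In particular $\|e\|^2=n(1+o_P(1))$.

*Step 2: fitting part of the noise.* Put $s_2=\lfloor k/4\rfloor$, $\mu=\frac12\sqrt{\log p}$ and $v=e/\|e\|$. The columns in $\mathcal N_2$ are independent of $e$ and $H$. Conditionally, the numbers $\mu_j=v^\top\mathbb X_j$ for $j\in\mathcal N_2$ are independent standard normals. They are also independent of the vectors $(I-vv^\top)\mathbb X_j$.

Since $\Pr(\mu_j\ge\mu)\ge p^{-1/4}$ for large $p$, with high probability at least $s_2$ columns have $\mu_j\ge\mu$. On the first $s_2$ of them put

$$b''_j=\alpha\mu/\mu_j,\qquad\alpha=\frac{\mu\|e\|}{4n}=o_P(1),$$

and put $b''_j=0$ elsewhere. Then $\mathbb Xb''=\alpha s_2\mu v+v'$, where $v'\perp v$ and, with high probability, $\|v'\|^2\le2ns_2\alpha^2$.

Let $b^*=b'+b''$ and $x=s_2\mu^2/n$, so that $x\to0$. Since $(I-H)v=v$,

$$R(b^*)\le\|e\|^2\{(1-x/4)^2+x/8\}\le\|e\|^2(1-x/4).$$

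Now $nx/4\sim k\log p/64$. So (14) gives, with high probability,

$$R(b^*)\le R_0-\frac{k\log p}{70}. \tag{15}$$

*Step 3: vectors with few false groups fit worse.* Let $S$ consist of $\mathcal A$ and $\lfloor k/500\rfloor$ other indices. Let $P_S$ be the projection onto the columns of $(I-H)\mathbb X_S$. Every $\beta$ supported on $S$ has $R(\beta)\ge R_0-\|P_S\boldsymbol\varepsilon\|^2$.

The rank of $P_S$ is at most $2k$, so $E\exp(\|P_S\boldsymbol\varepsilon\|^2/4)\le2^k$. The probability that $\|P_S\boldsymbol\varepsilon\|^2>k\log p/100$ for some such $S$ is therefore at most $p^{k/500}2^kp^{-k/400}\to0$. By (15), with high probability,

$$R(\beta)>R(b^*)\quad\text{for all $\beta$ with at most $k/500$ nonzero groups outside $\mathcal A$.} \tag{16}$$

*Step 4: comparing penalties.* Suppose that $\|\beta-\beta_0\|^2<k/8$. Then at least $k/2$ coordinates of $\beta$ in $\mathcal A$ are at least $1/2$. With high probability, $b^*$ has at most $k/2$ nonzero coordinates, all in $(0,1/2]$. Symmetry and monotonicity give $\mathrm{pen}(b^*)\le\mathrm{pen}(\beta)$ for every penalty of the form (P1).

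For (P2), put $\hat\sigma_j=\|\mathbb X_j\|/\sqrt n$. Since $\log p=o(n)$, chi-square tail bounds show that, with high probability, $\hat\sigma_j\ge1/2$ for all $j\in\mathcal A$ and $\sum_iz_{ij}^2\le4n$ for all $j\notin\mathcal A$. Then $\mathrm{pen}(\beta)\ge\frac k2\phi(1/4)$. Also $\hat\sigma_jb_j''\le2\alpha\le1/4$. Summing over the pieces $D$,

$$\sum_j\hat\sigma_jb_j'\le\sum_Dk^{-3/2}\bigl(2+k^3\sqrt{|D|/n}\bigr)\le o(1)+\sqrt{2s_1k}.$$

Concavity and monotonicity give $\phi(t)\le(1+4t)\phi(1/4)$. Using $s_1\le k/1000$, we obtain

$$\mathrm{pen}(b^*)\le\bigl\{k/4+s_1+4\sqrt{2s_1k}+o(1)\bigr\}\phi(1/4)\le\tfrac k2\phi(1/4)\le\mathrm{pen}(\beta).$$

None of these events depends on the penalty. A minimizer has a finite objective, because $\mathrm{pen}(0)=0$. By (16), it cannot have both $\|\hat\beta-\beta_0\|^2<k/8$ and at most $k/500$ false groups.

(ii) Write $\epsilon=\tau_1b_0^2/32$, so that $\lambda_j=\epsilon n$. From $Q(\hat\beta)\le Q(\beta_0)$ we have, with high probability,

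$$\sum_j\|\hat\beta_j\|^\gamma\le3k,\qquad R(\hat\beta)\le n^2.$$

By Markov's inequality we may also assume $\|\mathbb X\|_F^2\le n^2p$.

We first show that every nonzero group has $\|\hat\beta_j\|^\gamma\ge1/2$. This is clear for $\gamma=0$. For $\gamma>0$, suppose that $t=\|\hat\beta_j\|>0$ and $t^\gamma<1/2$. Then $t<1$ and $t^\gamma\ge2^{n-1}t$. Deleting group $j$ lowers the penalty by at least $\epsilon n2^{n-1}t$ and raises $R$ by at most $3n^2pt$. Since $\log p=o(n)$, this contradicts minimality.

So $\hat\beta$ has at most $6k$ nonzero groups. If $n\ge4L^2n_*$, Lemma A.4 gives (13) with $h=\hat\beta-\beta_0$. For $j\in\mathcal A$, treating the cases $\|h_j\|\le b_0/2$ and $\|h_j\|>b_0/2$ separately, we find

$$\|\beta_{0j}\|^\gamma-\|\hat\beta_j\|^\gamma\le C\gamma+8\|h_j\|^2/b_0^2.$$

Let $N_0$ be the number of nonzero groups of $\hat\beta$ outside $\mathcal A$. Substituting into $Q(\hat\beta)\le Q(\beta_0)$ yields

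$$\tfrac14\tau_1\|h\|^2+\tfrac12\epsilon N_0\le CL^{-1/2}+Ck/n.$$

Fix $L$ so large that this forces $N_0=0$ and $\|h\|\le b_0/2$ for large $n$. On $[b_0/2,\infty)$, the function $t\mapsto\epsilon nt^\gamma$ has Lipschitz constant at most $Cn\gamma\le C$. Thus (8) holds with high probability, and Lemma A.2(b) proves the assertion with the constant $4L^2$. □

*Proof of Theorem 3.3.* (i) Use the $2J$ models of Example 3. They share one design distribution, and their coefficient vectors are at least $\sqrt{2k}$ apart. The $2J$ success events $\{\|\hat\beta-\beta_0\|^2<k/2\}$ are therefore disjoint.

Condition on the design and its ingredients, and put $N=\sum_i\iota_i$. The mean vector $\pm k^{3/2}(\iota_i\xi_{ib})_{i\le n}$ takes at most $2^N$ values across the models. Models with the same mean give the same conditional law of the data. Hence the conditional success probabilities sum to at most $2^N$, and the average success probability is at most $E\min\{1,2^N/(2J)\}$.

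Now $E2^N=(1+k^{-2})^n\le e^{n/k^2}$ and $2J\ge p/k$, which gives the first bound. The event $N=0$ gives the second.

If the supremum tends to zero, the second bound forces $n/k^2\to\infty$. The first forces $n/k^2\ge\log(ep/k)-2$ for large $n$. Together they give $2n/k^2\ge\log(ep/k)$ for large $n$.

(ii) The left side of (3) is $\|\mathbb V_S\|_F^2$. For $S=\mathcal A$, it has mean at most $dKn/L$ and variance at most $nd^2k^2K=o(n^2)$. So $\mathcal A$ is admissible with high probability. In the same way, the error column of $\mathbb V$ has squared norm at most $2Kn/L$ with high probability.

Let $h=\check\beta-\beta_0$ and $w=(1,-h^\top)^\top$. This vector is sparse, and it is supported on the error column and two admissible sets. Hence $\|\mathbb Vw\|\le C\sqrt{n/L}\,\|w\|$. If $n\ge C_Lk^2\log(ep/k)$, Lemma A.3 now shows that this $w$ satisfies (9) with $\mathbb W$ in place of $\mathbb W^\circ$.

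Since $R(\check\beta)\le R(\beta_0)$, inequality (13) gives $\|h\|^2\le CL^{-1/2}$. Fix $L$ so large that this implies $\|h\|\le b_0/3$. Then, with high probability, the screened weights are infinite outside $\mathcal A$ and at most $2n^{1/4}/b_0$ on $\mathcal A$. Lemma A.2(b) completes the proof. □
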